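# The price of an unknown crash threshold in optimal investment and reinsurance

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a model of Bäuerle and Leimcke, every insurance claim above a threshold $L$ makes the stock price drop, and the optimal investment is very sensitive to $L$. We ask what it costs the insurer not to know $L$. We assume exponential utility, zero interest and a known light-tailed claim distribution, and we measure the cost by the loss of certainty equivalent. For a fixed retention we compute in closed form the loss of the rule which takes as its threshold the smallest claim seen to cause a crash. As the horizon grows, this loss increases to the excess cost of a single crash. If the retention is controlled as well, the rule can lose at a linear rate, but we construct another strategy whose loss is bounded uniformly in $L$ and in the horizon. The same holds for several business lines with a bounded joint density and an arbitrary unknown increasing crash region. A general sufficient condition is that the iterated logarithm of the bracketing numbers be integrable. For bounded claims and crash regions made up of cells of a countable partition, a bounded loss is possible if and only if the partition has finite Shannon entropy.

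**Key words:** Risk Theory, Stochastic Control, Dependence Modeling, Learning, Regret

## 1. Introduction

A catastrophe can hit both sides of an insurer's balance sheet at once. Bäuerle and Leimcke [3] model this by letting the risky asset drop whenever a claim exceeds a threshold $L$. In their numerical example, a threshold of ten mean claims lowers the optimal investment from $37.5$ to $25.19$. So the decision depends strongly on a number about which an insurer has almost no data. The claim distribution is learned in [3], but $L$ is known. How much does the insurer lose if it has to learn $L$?

Joint jumps of claims and stock prices also appear in the common shock models of [15] and [5], where the dependence is again known. In [7] the correlation of the two markets is treated as ambiguous. Learning in reinsurance problems with exponential utility is studied in [14, 2]. There the unknown quantities belong to the claim process, which is independent of the financial market. The long-term behavior of a Bayesian investor with finitely many possible drifts is described in [1]. We know of no work in which the trigger of the dependence is learned.

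Our criterion is the *regret*: the additional initial capital which the insurer needs in order to be as well off as one who knows the trigger. To isolate this effect we take the claim distribution as known, with all exponential moments finite, and we set the interest rate to zero.

The first contribution is an exact formula. Let the retention be fixed, and let the insurer act as if the threshold were the smallest claim that has caused a crash so far. This rule typically makes infinitely many mistakes. Nevertheless its regret increases with the horizon to the finite limit
$$\Pi(L)=\frac1\alpha\log \mathbb E e^{\alpha\xi_\infty Z}-\frac1\alpha\log \mathbb E e^{\alpha\xi_L Z}.\tag{1.1}$$
Here $\alpha$ is the risk aversion, $Z$ is the relative size of a crash, $\xi_\infty$ is the Merton amount and $\xi_L$ is the optimal amount for known $L$. Thus all mistakes together cost as much as meeting *one* crash with the position $\xi_\infty$ instead of $\xi_L$. We complement this with lower bounds for arbitrary strategies.

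The second contribution concerns the joint control of investment and reinsurance. Here the simple rule can have linear regret. We construct a strategy with bounded regret, and the construction works for an unknown crash region from any class whose bracketing numbers satisfy
$$\int_0^1\log\big(1+\log N(\varepsilon)\big)\,d\varepsilon<\infty .\tag{1.2}$$
If the claim density is bounded, this includes all increasing regions for any number of business lines. For bounded claims and unions of cells of a partition, (1.2) is also necessary.

Several ingredients come from other fields. In regular parametric models the cumulative cost of learning is typically logarithmic [6], whereas discontinuities can be estimated faster [10]. The area of a set can be estimated faster than the set itself, by correcting a pilot estimate; see [12, 8, 16]. Our gradient estimate uses this idea and resembles the control variate of [11]. Trying the most favorable unrefuted model first is the optimism principle of [13, 17]. Fast estimation rates make bounded regret plausible, but they do not imply it, because the regret is an *exponential* moment of the accumulated errors. Example 4.2 shows the difference.

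Section 2 describes the model, and Section 3 expresses the regret through a running loss. The strategies and their regret bounds are in Section 4. Section 5 gives the lower bounds and a numerical illustration. The longer proofs are in the appendix.

## 2. The Investment and Reinsurance Model

### 2.1. The claims

There are $d\ge1$ business lines. Claims arrive at the jump times $T_n$ of a Poisson process with intensity $\lambda>0$. The claim vectors $Y_n\in E:=(0,\infty)^d$ are i.i.d. with a known distribution $F$ that has a density $f$. We put $\|y\|=y_1+\dots+y_d$ and $\nu=\lambda F$, and we assume $\int e^{s\|y\|}F(dy)<\infty$ for all $s$.

### 2.2. The financial market

Let $Z_n\in(0,1)$ be i.i.d. with distribution $Q$ and moment generating function $M$, and let $W$ be a Brownian motion. The objects $(T_n),(Y_n),(Z_n),W$ are independent. Write $\Psi$ for the point process $(T_n,Y_n,Z_n)$ and $(\mathcal F_t)$ for the filtration of $(W,\Psi)$. The interest rate is zero. The stock price follows
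$$dP_t=P_{t-}\Big(\mu\,dt+\sigma\,dW_t-\int z\mathbf 1_C(y)\,\Psi(dt,dy,dz)\Big),\qquad \mu,\sigma>0 .$$
The Borel set $C\subset E$ is the *crash region*. The insurer knows only that it belongs to a class $\mathcal C$. The mechanism of [3] is $d=1$ and $C=(L,\infty)$. In that case we use $L\in[0,\infty]$ as an index in place of $C$.

### 2.3. The strategies

From the claims and the stock price the insurer observes $W$ and $(T_n,Y_n,Z_n\mathbf 1_C(Y_n))$. In particular it sees the *label* $\mathbf 1_C(Y_n)$ of each claim.

**Definition 2.1.** Let $K>0$ and let $B\subset[0,1]^d$ be nonempty, compact and convex. A *strategy* is a predictable functional $(\xi_t,b_t)_{t\ge0}$ of the observations with values in $[-K,K]\times B$. The same functional is used for every $C$.

Here $\xi_t$ is the amount invested and $b_t$ is the vector of retention levels. The choice $B=[0,1]$ is that of [3], and $B=\{b\}$ is a fixed treaty. As in [3], $K$ is large and the net premium rate $c(b)$ is affine. The initial capital cancels from the regret, so we let $X_0=0$ and
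$$dX_t=(\mu\xi_t+c(b_t))\,dt+\sigma\xi_t\,dW_t-\int\big(b_t\cdot y+\xi_tz\mathbf 1_C(y)\big)\Psi(dt,dy,dz).$$

### 2.4. The optimization problem

The certainty equivalent of $X_T$ is $-\frac1\alpha\log\mathbb Ee^{-\alpha X_T}$, where $\alpha>0$. The *regret* $R_T(C)$ of a strategy is the largest certainty equivalent attainable with crash region $C$, minus the certainty equivalent of the strategy. We want to keep $\sup_{C\in\mathcal C}R_T(C)$ small.

## 3. The Reduced Problem

### 3.1. A change of measure

We write actions as $a=(\zeta,\beta)=\alpha(\xi,b)\in\mathcal A:=[-\alpha K,\alpha K]\times\alpha B$ and define
$$q(\zeta)=\tfrac12\sigma^2\zeta^2-\mu\zeta,\qquad \psi(a)=q(\zeta)-\alpha c(\beta/\alpha)-\lambda,$$
$$k_C(a,y)=e^{\beta\cdot y}M(\zeta)^{\mathbf 1_C(y)},\qquad \gamma_C(a)=\psi(a)+\int_Ek_C(a,y)\,\nu(dy).$$
Then
$$\partial_\zeta\gamma_C(a)=\sigma^2\zeta-\mu+M'(\zeta)\int_Ce^{\beta\cdot y}\nu(dy).\tag{3.1}$$
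We fix $K$ so large that, for all $C$ and $\beta$, the zero of (3.1) lies in $(-\alpha K,\alpha K)$.

The function $\gamma_C$ is strictly convex by Lemma 3.2 below. Let $a_C=(\zeta_C,\beta_C)=\alpha(\xi_C,b_C)$ be its minimizer on $\mathcal A$ and $\rho_C$ its minimum. We call $\ell_C=\gamma_C-\rho_C\ge0$ the *running loss*.

**Proposition 3.1.** *For every strategy and every $C$, the process $D_t=\exp\{-\alpha X_t-\int_0^t\gamma_C(a_s)ds\}$ is a martingale. Let $\tilde{\mathbb P}_C$ have density $D_t$ on $\mathcal F_t$. Under $\tilde{\mathbb P}_C$ the claims have intensity $k_C(a_t,y)\nu(dy)$, and*
$$e^{\alpha R_T(C)}=\mathbb Ee^{-\alpha X_T-\rho_CT}=\tilde{\mathbb E}_C\exp\int_0^T\ell_C(a_t)\,dt.\tag{3.2}$$
*In particular $R_T(C)$ is nondecreasing in $T$.*

*Proof.* The process $D$ is the stochastic exponential of
$$-\sigma\int\zeta\,dW+\int\big(e^{\beta\cdot y+\zeta z\mathbf 1_C(y)}-1\big)\big(\Psi(dt,dy,dz)-dt\,\nu(dy)Q(dz)\big).$$
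Its square is at most $e^{\mathrm{const}\cdot t}$ times the stochastic exponential formed with $2a$ in place of $a$, which is a supermartingale. Hence $D$ is a martingale. The intensity follows from Girsanov's theorem [4].

Now $\mathbb Ee^{-\alpha X_T}=\tilde{\mathbb E}_C\exp\int_0^T\gamma_C(a_t)dt\ge e^{\rho_CT}$, with equality for $a_t\equiv a_C$. This gives (3.2). ∎

### 3.2. Stability of the minimizer

We measure distances between crash regions with the finite measure $m(dy)=e^{(\alpha+1)\|y\|}\nu(dy)$. The following lemma is proved in the appendix.

**Lemma 3.2.** *There is a constant $\kappa\ge1$, depending only on the model data, with the following properties. Let $C,G$ be Borel sets and put $\Delta=\gamma_C-\gamma_G$.*

*(a) On $\mathcal A$ we have $\kappa^{-1}I\le\nabla^2\gamma_C\le\kappa I$, $k_C\ge\kappa^{-1}$ and $\int k_C\,d\nu\le\kappa$. Moreover $m(C)\le\kappa\,\nu(C)^{2/3}$.*

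*(b) On $\mathcal A$, the norms of $\Delta$, $\nabla\Delta$ and $\nabla^2\Delta$ are at most $\kappa\,m(C\triangle G)$.*

*(c) Let $g\in\mathbb R^{1+d}$, let $a$ minimize $a'\mapsto\gamma_G(a')+g\cdot a'$ on $\mathcal A$, and put $e=g-\nabla\Delta(a)$. Then $|a-a_C|\le\kappa|e|$ and $\ell_C(a)\le\kappa|e|^2$.*

## 4. The Solution

### 4.1. The record rule

Let $d=1$ and $C=(L,\infty)$. Let $\hat L_t$ be the smallest claim that has caused a crash up to time $t$, with $\hat L_t=\infty$ if there is none. The *record rule* uses the action $a_{\hat L_{t-}}$ at time $t$. It needs neither a prior nor the horizon.

Put $M_u=M(\zeta_u)$, so that (1.1) reads $\Pi(L)=\frac1\alpha\log(M_\infty/M_L)$, with $\xi_\infty=\mu/(\alpha\sigma^2)$. By (3.1) and $0<(\log M)'<1$ we have $0\le\Pi(L)\le\xi_\infty-\xi_L$. For a fixed retention $b$ we also put
$$x_u=\int_u^\infty e^{\alpha by}\nu(dy),\qquad \Lambda(x)=\min_{\zeta\in\mathbb R}\{q(\zeta)+xM(\zeta)\}.$$

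**Theorem 4.1.** *The regret of the record rule has the following properties.*

*(a) Let $B=\{b\}$. For all $L$ and $T$,*
$$e^{\alpha R_T(L)}=e^{-\Lambda(x_L)T}\Big(e^{\Lambda(0)T}+M_\infty T\int_0^{x_L}e^{\Lambda(s)T}ds\Big),$$
*and $R_T(L)\uparrow\Pi(L)$ as $T\to\infty$.*

*(b) Let $B=[0,1]$ and suppose that $\xi_L\ge0$. Then for all $T$,*
$$R_T(L)\le\Pi(L)+\int_L^\infty u\,(db_u)^+<\infty,$$
*where $(db_u)^+$ is the positive variation of $u\mapsto b_u$.*

*Proof.* Part (b) is proved in the appendix. For (a) write $x=x_L$. The case $x=0$ is trivial, so let $x>0$.

Up to a constant that does not depend on $u$, we have $\gamma_u=q+x_u(M-1)$. The function $\Lambda$ is smooth and $\Lambda'(x_u)=M_u$. The map $y\mapsto x_y$ carries $e^{\alpha by}\nu(dy)$ to Lebesgue measure. So under $\tilde{\mathbb P}_L$ the process $V_t=x_{\hat L_t}$ starts at $0$ and jumps from $v$ into $ds\subset(v,x)$ at rate $\Lambda'(v)ds$. With $\varphi(v)=\Lambda(v)-\Lambda(x)$, the running loss in state $v$ is $\varphi(v)+(x-v)\varphi'(v)$.

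When we add the generator and the running loss, the terms with $(x-v)\varphi'(v)$ cancel. The Feynman–Kac equation for (3.2) is therefore
$$\partial_tw(t,v)=\varphi(v)w(t,v)+\varphi'(v)\int_v^xw(t,s)\,ds,\qquad w(0,\cdot)=1.\tag{4.1}$$
Put $I(t,v)=\int_v^xe^{t\varphi(s)}ds$ and $w=e^{t\varphi}+t\varphi'I$. Integration by parts gives $\int_v^xw\,ds=I-t\varphi I+t\,\partial_tI$. The right-hand side of (4.1) thus equals
$$\varphi e^{t\varphi}+\varphi'I+t\varphi'\partial_tI=\partial_tw .$$
Hence $w(T-t,V_t)\exp\int_0^t\ell_L(a_s)ds$ is a bounded martingale, and $e^{\alpha R_T(L)}=w(T,0)$. This is the stated formula.

Finally, $\varphi$ is strictly increasing with $\varphi(x)=0$. So $e^{T\varphi(0)}\to0$ and $TI(T,0)\to1/\varphi'(x)=1/M_L$. ∎

The condition $\xi_L\ge0$ in (b) says that the informed insurer does not sell the stock short to hedge its claims. It cannot simply be dropped.

**Example 4.2.** Let $\lambda=1$, let $F$ be uniform on $(0,1)$, and take $Z\equiv\frac12$, $\alpha=4$, $\mu=\sigma^2=0.01$, $c(b)=c_0+b$, $B=[0,1]$ and $L=0$. Since $\int_0^1ye^ydy=1$, we have $a_\infty=(1,1)$. The event that no claim occurs contributes $e^{\psi(a_\infty)T}$ to $\mathbb Ee^{-\alpha X_T}$. Now
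$$\psi(a_\infty)=-2.005-4c_0,\qquad \rho_0\le\gamma_0(-8,4)\le-4.35-4c_0 .$$
By (3.2) the record rule has $R_T(0)\ge T/2$, although $\hat L_t$ converges to $L$ at rate $1/t$.

### 4.2. A strategy for general crash regions

Now let $d$, $B$ and $\mathcal C$ be arbitrary. An *$\varepsilon$-bracket* is a family $[G,G']=\{C:G\subset C\subset G'\}$, where $G\subset G'$ are Borel sets with $m(G'\setminus G)\le\varepsilon$. We call $G$ its *lower set*. Let $N(\varepsilon)$ be the least number of $\varepsilon$-brackets that cover $\mathcal C$. We assume that $N(\varepsilon)<\infty$ for all $\varepsilon>0$.

A claim *refutes* $[G,G']$ if it lies in
$$S=(G\setminus C)\cup(C\setminus G').$$
The insurer can see this from the claim and its label. Note that
$$m(C\triangle G)\le m(S)+\varepsilon.\tag{4.2}$$

Fix a small $\delta>0$, which is specified in (6.2). For $n\ge0$ put
$$\varepsilon_n=2^{-n}+\inf\{\varepsilon>0:\log N(\varepsilon)\le2^{n/2}\}.$$
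Fix a list $\mathcal B_n$ of at most $\exp(2^{n/2})$ $\varepsilon_n$-brackets covering $\mathcal C$.

**The local strategy around a set $G$.** It uses a constant action $a^n=(\zeta^n,\beta^n)$ on the period $I_n=(2^n-1,2^{n+1}-1]$ and starts with $a^0=a_G$. The action $a^{n+1}$ is found in three steps.

1. Take the first bracket of $\mathcal B_n$ that is not refuted during the first half of $I_n$. Let $G_n$ be its lower set if this set is within $m$-distance $2\delta$ of $G$. In all other cases let $G_n=G$.

2. From the claims in the second half of $I_n$ form
$$\hat g_n=2^{1-n}\sum_i\big(\mathbf 1_C(Y_i)-\mathbf 1_{G_n}(Y_i)\big)\,M(\zeta^n)^{-\mathbf 1_C(Y_i)}\,\big(M'(\zeta^n),\,(M(\zeta^n)-1)Y_i\big).$$
Let $g_n$ be the projection of $\hat g_n$ onto the ball of radius $3\kappa\delta$ around $0$.

3. Let $a^{n+1}$ minimize $\gamma_{G_n}(a)+g_n\cdot a$ on $\mathcal A$.

The second step corrects the pilot estimate $G_n$ by means of the claims which it misclassifies.

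**The global strategy.** Cover $\mathcal C$ by $N(\delta^2)$ brackets of size $\delta^2$. Order them so that their lower sets satisfy $\rho_{G^1}\le\rho_{G^2}\le\cdots$, which puts the most profitable one first. In stage $j$, run the local strategy around $G^j$ with a new clock and new data. Pass to stage $j+1$ after the first claim that refutes the $j$th bracket. The last stage is never left.

### 4.3. Verification

Put
$$\mathcal I(T)=\int_0^1\log\big(1+\min\{T,\log N(\varepsilon)\}\big)\,d\varepsilon .$$
The proof of the next theorem is in the appendix.

**Theorem 4.3.** *Suppose that $N(\varepsilon)<\infty$ for all $\varepsilon>0$. There is a constant $A$, depending on the model data and on $\mathcal C$, such that the global strategy satisfies*
$$\sup_{C\in\mathcal C}R_T(C)\le A\,(1+\mathcal I(T))\qquad\text{for all }T>0.$$
*In particular, under (1.2) the regret is bounded uniformly in $C$ and $T$.*

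A set $C$ is *increasing* if $y\in C$ and $y'\ge y$ componentwise imply $y'\in C$. This is the natural analogue of a threshold for several lines.

**Corollary 4.4.** *For every $B$, a single strategy has regret bounded uniformly in $T$ and $C\in\mathcal C$ in each of the following cases:*

*(a) $d=1$ and $\mathcal C=\{(L,\infty):0\le L\le\infty\}$;*

*(b) $d$ is arbitrary, $f$ is bounded, and $\mathcal C$ consists of all increasing Borel sets.*

*Proof.* In (a), the quantiles of $m$ give $N(\varepsilon)\le1+m(E)/\varepsilon$.

In (b), choose $h=O(1+\log(1/\varepsilon))$ with $m(E\setminus(0,h]^d)\le\varepsilon/2$. Divide $(0,h]^d$ into $n^d$ equal half-open cubes. Let $G$ be the union of the cubes contained in $C$. Let $G'$ be the union of $E\setminus(0,h]^d$ and the cubes that meet $C$.

The cubes form at most $dn^{d-1}$ chains in direction $(1,\dots,1)$. In each chain at most one cube meets both $C$ and its complement. Hence
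$$m(G'\setminus G)\le\varepsilon/2+\lambda\|f\|_\infty e^{(\alpha+1)dh}\,d\,h^d/n .$$
This is at most $\varepsilon$ for an $n$ of polynomial size in $1/\varepsilon$. Since $\log N(\varepsilon)\le n^d\log3$, condition (1.2) holds. ∎

There is a Bayesian consequence. For any prior $\pi$ on the threshold, (3.2) gives
$$\int\mathbb Ee^{-\alpha X_T}\,\pi(dL)\le e^{\alpha\sup_LR_T(L)}\int e^{\rho_LT}\pi(dL).$$
So the amount which a Bayesian insurer would pay to be told $L$ is bounded uniformly over all priors and all horizons.

## 5. Comparison with Arbitrary Strategies

### 5.1. Case of a threshold

**Theorem 5.1.** *Let $d=1$, $B=\{b\}$ and $x=x_L>0$.*

*(a) Every strategy satisfies*
$$\max\{R_T(L),R_T(\infty)\}\ge\frac18\,\frac{M'(\zeta_L)}{M'(\zeta_\infty)}\,(1-e^{-xT})\,\Pi(L).$$

*(b) Suppose that a strategy has $R_T(\infty)=0$ for all $T$, as the record rule does. Then*
$$\lim_{T\to\infty}R_T(L)\ge\frac1\alpha\log\frac{xM_\infty}{\Lambda(x)-\Lambda(0)} .$$
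*The ratio of this bound to $\Pi(L)$ tends to $1$ as $\sigma\to0$.*

For remote thresholds the quotient of derivatives in (a) tends to $1$. So a fixed fraction of the cost of one crash is unavoidable there. We do not determine the exact minimax regret.

*Proof.* Let $\tau$ be the time of the first claim above $L$. Before $\tau$, the actions and the surplus are the same for the thresholds $L$ and $\infty$.

(a) Define $\hat{\mathbb P}$ by the stochastic exponential in the proof of Proposition 3.1, with $\zeta z\mathbf 1_C(y)$ replaced by $\zeta^+z\mathbf 1_{\{y>L\}}$. On $\{t<\tau\}$ its density is
$$\exp\Big\{-\alpha X_t-\int_0^t\max(\gamma_L,\gamma_\infty)(a_s)\,ds\Big\}.$$
This is at most the density of $\tilde{\mathbb P}_L$ and at most that of $\tilde{\mathbb P}_\infty$. Under $\hat{\mathbb P}$ the time $\tau$ has intensity $h(\zeta_t)$, where $h(\zeta)=xM(\zeta^+)\ge x$. Put $\iota=\inf_\zeta(\ell_L+\ell_\infty)/h$. Jensen's inequality in (3.2) gives
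$$\alpha R_T(L)+\alpha R_T(\infty)\ge\hat{\mathbb E}\int_0^{T\wedge\tau}(\ell_L+\ell_\infty)\,dt\ge\iota\,\hat{\mathbb P}(\tau\le T)\ge\iota\,(1-e^{-xT}).$$

It remains to bound $\iota$. Both losses have second derivative at least $\sigma^2$. For $\zeta\le\zeta_\infty$ we therefore have $\ell_L+\ell_\infty\ge\frac14\sigma^2(\zeta_\infty-\zeta_L)^2$, and $h\le xM_\infty$. For $\zeta\ge\zeta_\infty$ we have
$$\frac{\ell_L}{h}=1-\frac{\Lambda(x)-q(\zeta)}{xM(\zeta)}\ge1-\frac{\Lambda(x)-\Lambda(0)}{xM_\infty}=\frac{\ell_L(a_\infty)}{xM_\infty}\ge\frac{\sigma^2(\zeta_\infty-\zeta_L)^2}{2xM_\infty}.$$
By (3.1), $\sigma^2(\zeta_\infty-\zeta_L)=xM'(\zeta_L)$. Hence $\iota\ge(\zeta_\infty-\zeta_L)M'(\zeta_L)/(4M_\infty)$. Convexity of $\log M$ gives $\alpha\Pi(L)\le(\zeta_\infty-\zeta_L)M'(\zeta_\infty)/M_\infty$, and (a) follows.

(b) By (3.2) the strategy equals $a_\infty$ almost everywhere before $\tau$. So $\tau$ has rate $xM_\infty$ under $\tilde{\mathbb P}_L$, and
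$$e^{\alpha R_T(L)}\ge\tilde{\mathbb E}_Le^{\ell_L(a_\infty)(T\wedge\tau)}\to\frac{xM_\infty}{xM_\infty-\ell_L(a_\infty)}=\frac{xM_\infty}{\Lambda(x)-\Lambda(0)} .$$
As $\sigma\to0$, both $\zeta_L$ and $\Lambda(x)$ stay bounded. Since $\Lambda(0)=-\mu^2/(2\sigma^2)$ and $\log M_\infty\ge\mu\,\mathbb EZ/\sigma^2$, the bound and $\Pi(L)$ are both asymptotic to $\frac1\alpha\log M_\infty$. ∎

### 5.2. Case of a partition

Suppose now that the claims are divided into types, and that the insurer does not know which types cause a crash. For such classes the bound of Theorem 4.3 has the right order. The proof is in the appendix.

**Theorem 5.2.** *Let $F$ have bounded support. Let $(E_i)$ be a finite or countable Borel partition of $E$ with $p_i=F(E_i)>0$, and let $\mathcal C$ consist of all unions of cells. Put $H_T=\sum_ip_i\log\min\{T,1/p_i\}$. There are constants $A_1,A_2>0$ such that for all $T\ge1$,*
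$$A_1(H_T-4)\le\inf_{\text{strategies}}\ \sup_{C\in\mathcal C}R_T(C)\le A_2(1+H_T).$$
*The constant $A_1$ does not depend on the partition. Moreover, the following are equivalent: the minimax regret is bounded in $T$; condition (1.2) holds; $\sum_ip_i\log(1/p_i)<\infty$.*

Take $\lceil T\rceil$ cells of equal probability. It follows that for bounded claims and a completely unknown crash region, the minimax regret is at least $A_1(\log T-4)$. So some structure of the crash region is needed in Corollary 4.4.

### 5.3. Numerical results

We use the data of [3]: $\mu=0.3$, $\sigma=0.4$, $\lambda=10$, $\alpha=0.05$, exponential claims with mean $10$, and $Z$ uniform on $(0,1)$. We take $L=100$ and fix $b=0.93$. These claims do not have all exponential moments. However, for a fixed retention the proofs of Proposition 3.1 and Theorem 4.1(a) need only $\mathbb Ee^{2\alpha bY}<\infty$, which holds here.

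One finds $x_L\approx0.0888$ and $\xi_L\approx24.5$, while $\xi_\infty=37.5$. An insurer who ignores the dependence loses $\ell_L(a_\infty)/\alpha\approx1.07$ per year. The record rule loses at most $\Pi(L)\approx8.1$ over any horizon, which is less than one mean claim.

This may look paradoxical, because the two insurers act alike until the first crash, which takes about $2200$ years on average. Under $\tilde{\mathbb P}_L$, however, the first crash arrives at rate $x_LM_\infty\approx0.26$ per year. The certainty equivalent gives great weight to scenarios with an early crash. This is why a remote threshold matters so much in [3], and in these same scenarios the threshold is learned quickly. Our bounds concern the certainty equivalent and not the expected surplus.

## 6. Appendix

### 6.1. Auxiliary results

*Proof of Lemma 3.2.* (a) The Hessian of $\gamma_C$ in direction $(s,u)\in\mathbb R\times\mathbb R^d$ is
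$$\sigma^2s^2+\iint(sz\mathbf 1_C(y)+u\cdot y)^2e^{\beta\cdot y+\zeta z\mathbf 1_C(y)}Q(dz)\,\nu(dy).$$
The exponential lies between $e^{-\alpha K}$ and $e^{\alpha K+\alpha\|y\|}$. This gives the upper bound and the bounds on $k_C$. For the lower bound use $(u\cdot y)^2\le2(sz\mathbf 1_C+u\cdot y)^2+2s^2$, and note that the form $\int(u\cdot y)^2d\nu$ is positive definite because $F$ has a density. The bound on $m$ is Hölder's inequality.

(b) Differentiate $\Delta(a)=(M(\zeta)-1)\int(\mathbf 1_C-\mathbf 1_G)e^{\beta\cdot y}d\nu$ under the integral.

(c) The first order conditions for $a$ and $a_C$ are
$$(\nabla\gamma_C(a)+e)\cdot(a_C-a)\ge0,\qquad\nabla\gamma_C(a_C)\cdot(a-a_C)\ge0 .$$
Together with (a) they give
$$\kappa^{-1}|a-a_C|^2\le\nabla\gamma_C(a)\cdot(a-a_C)\le|e|\,|a-a_C|.$$
By convexity, $\ell_C(a)$ is at most the middle term. ∎

The constants $c_1,c_2,\dots$ below depend only on the model data. We use Watanabe's theorem [4] in the following form: a point process whose intensity on a time interval is known at the start of that interval is conditionally Poisson there.

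Consider the local strategy around $G$. Put $\Delta_n=\gamma_C-\gamma_{G_n}$ and $\delta_n=m(C\triangle G_n)$. Let $\mathcal F'_n$ be the information at the midpoint of $I_n$.

**Lemma 6.1.** *There is $c_2>0$, not depending on $\delta$, such that for all $r>0$,*
$$\tilde{\mathbb P}_C\big(|\hat g_n-\nabla\Delta_n(a^n)|>r\,\big|\,\mathcal F'_n\big)\le2(d+1)\exp\Big(-\frac{c_22^nr^2}{\delta_n+r}\Big).\tag{6.1}$$

*Proof.* Given $\mathcal F_n'$, the claims in the second half of $I_n$ form a Poisson process with mean measure $2^{n-1}k_C(a^n,y)\nu(dy)$. Hence $\hat g_n$ has conditional mean $\nabla\Delta_n(a^n)$.

Let $\chi(y)$ be one coordinate of the summand in $\hat g_n$. It vanishes outside $C\triangle G_n$ and is bounded by a constant times $1+\|y\|$. By the choice of $m$, the centered sum has conditional cumulant function
$$2^{n-1}\int(e^{\theta\chi}-1-\theta\chi)\,k_C\,d\nu\le c_12^{n-1}\theta^2\delta_n\qquad\text{for }|\theta|\le1/c_1 .$$
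Chernoff's bound with $\theta=\pm r/(2c_1(\delta_n+r))$ bounds each tail of this coordinate of $\hat g_n$ by $\exp\{-2^{n-1}r^2/(4c_1(\delta_n+r))\}$. Replace $r$ by $r/\sqrt{d+1}$ and sum over the coordinates. ∎

We now fix $\delta\in(0,\frac12]$ so small that
$$12\kappa^2\delta\le1,\qquad288\kappa^2\delta\le c_2,\qquad(27\kappa^3+1)\delta^2\le\kappa^{-1}\big(\delta/(2\kappa)\big)^{3/2}.\tag{6.2}$$

**Lemma 6.2.** *The local strategy around $G$ has the following properties.*

*(a) Whatever the observations, $\ell_G(a^n)\le25\kappa^3\delta^2$ for all $n$.*

*(b) If $C\in\mathcal C$ and $m(C\triangle G)\le\delta$, then $\alpha R_T(C)\le c_6(1+\mathcal I(T))$ for all $T$.*

*Proof.* (a) We have $\ell_G(a^0)=0$. For $a^{n+1}$ apply Lemma 3.2(b),(c) to the pair $(G,G_n)$, for which $|e|\le3\kappa\delta+2\kappa\delta$.

(b) *Step 1: a pathwise bound.* We have $\delta_n\le3\delta$, so $|\nabla\Delta_n|\le3\kappa\delta$. Since $g_n$ is a projection, $\eta_n=g_n-\nabla\Delta_n(a^n)$ satisfies
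$$|\eta_n|\le\min\{|\hat g_n-\nabla\Delta_n(a^n)|,\ 6\kappa\delta\}.$$
Put $e_0=-\nabla(\gamma_C-\gamma_G)(a^0)$ and $e_{n+1}=g_n-\nabla\Delta_n(a^{n+1})$. By Lemma 3.2 we have $|e_0|\le\kappa\delta$, $|a^n-a_C|\le\kappa|e_n|$ and $\ell_C(a^n)\le\kappa|e_n|^2$. With (6.2),
$$|e_{n+1}|\le|\eta_n|+3\kappa\delta\,|a^{n+1}-a^n|\le|\eta_n|+\tfrac14\big(|e_n|+|e_{n+1}|\big).$$
Thus $|e_{n+1}|^2\le4|\eta_n|^2+\frac14|e_n|^2$. Multiply by $2^{n+1}$ and sum. For $T\in I_J$ we obtain
$$\int_0^T\ell_C(a_t)\,dt\le\kappa\sum_{n\le J}2^n|e_n|^2\le2\kappa^3\delta^2+16\kappa\sum_{n<J}2^n|\eta_n|^2.\tag{6.3}$$

*Step 2: the second half of a period.* For $r\le6\kappa\delta$ we have $\delta_n+r\le9\kappa\delta$. By (6.2), $16\kappa2^nr^2$ is then at most half of $c_22^nr^2/(\delta_n+r)$. Integrating the tail bound (6.1) gives
$$\begin{aligned}\tilde{\mathbb E}_C\big[e^{16\kappa2^n|\eta_n|^2}\,\big|\,\mathcal F_n'\big]&\le1+64\kappa(d+1)\int_0^\infty2^nr\Big(e^{-c_22^nr^2/(4\delta_n)}+e^{-c_22^nr/4}\Big)dr\\&\le\exp\{c_3(\delta_n+2^{-n})\}.\end{aligned}$$

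*Step 3: the first half.* Condition on the information at the start of $I_n$ and put $s_n=4\kappa2^{-n/2}$. A bracket whose refuting set has $\nu(S)>s_n$ survives the first half with probability at most $\exp(-2^{n-1}s_n/\kappa)=\exp(-2\cdot2^{n/2})$. A bracket containing $C$ always survives.

By (4.2), outside an event of probability at most $\exp(-2^{n/2})$ the selected lower set is within distance $\varepsilon_n+\kappa s_n^{2/3}$ of $C$. This set is replaced by $G$ only if its distance from $C$ exceeds $\delta$, so the replacement does not increase the distance. On the exceptional event we use $\delta_n\le3\delta$. With Step 2,
$$\tilde{\mathbb E}_C\big[e^{16\kappa2^n|\eta_n|^2}\,\big|\,\mathcal F_{2^n-1}\big]\le\exp\{c_4(\varepsilon_n+2^{-n/3})\}.$$

*Step 4: summation.* If $n<J$, then $2^n\le T$. So (3.2), (6.3) and successive conditioning give
$$\alpha R_T(C)\le c_5\Big(1+\sum_{2^n\le T}\varepsilon_n\Big).$$
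Since $N$ is nonincreasing and $N(m(E))=1$,
$$\varepsilon_n=2^{-n}+\int_0^{m(E)}\mathbf 1\{\log N(\varepsilon)>2^{n/2}\}\,d\varepsilon .$$
At most $3\log_2(1+s)$ indices $n\ge0$ satisfy $2^{n/2}\le s$. Use this with $s=\min\{T,\log N(\varepsilon)\}$. The resulting integrand is nonincreasing in $\varepsilon$, so its integral over $(0,m(E))$ is at most a constant times $\mathcal I(T)$. ∎

### 6.2. Proofs

*Proof of Theorem 4.1(b).* By Lemma 3.2, $|a_u-a_y|\le\kappa^2m((y,u])$ for $y<u$. So $u\mapsto a_u$ is continuous on $[0,\infty]$, and $\int_0^\infty u\,|d\beta_u|<\infty$.

The convex function $\zeta\mapsto\min_\beta\gamma_u(\zeta,\beta)$ has derivative $-\mu+\mathbb EZ\int_u^\infty e^{\beta_\infty y}\nu(dy)$ at $0$. This is nonincreasing in $u$. Hence $\xi_L\ge0$ implies $\xi_u\ge0$, that is $M_u\ge1$, for all $u\ge L$.

For $y<u$ we have $(\gamma_y-\gamma_u)(a_y)\le\rho_y-\rho_u\le(\gamma_y-\gamma_u)(a_u)$. Summing over fine partitions gives $\rho_L-\rho_u=\int_L^u(M_y-1)e^{\beta_yy}\nu(dy)$. Therefore
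$$\ell_L(a_u)=\int_L^u\big[(M_u-1)e^{\beta_uy}-(M_y-1)e^{\beta_yy}\big]\nu(dy).$$
Under $\tilde{\mathbb P}_L$ the process $\hat L$ has generator
$$\mathcal Gw(u)=\int_L^u(w(y)-w(u))M_ue^{\beta_uy}\nu(dy).$$
Take $w(u)=M_u\exp\int_L^us\,(d\beta_s)^+$. Then
$$\mathcal Gw(u)+\ell_L(a_u)w(u)=\int_L^u\Big\{w(y)M_ue^{\beta_uy}-w(u)\big[e^{\beta_uy}+(M_y-1)e^{\beta_yy}\big]\Big\}\nu(dy).$$
Since $M_y\ge1$, the square bracket is at least $M_ye^{\beta_uy}e^{-(\beta_u-\beta_y)^+y}$. Moreover $(\beta_u-\beta_y)^+y\le\int_y^us\,(d\beta_s)^+$. So the integrand is nonpositive, and $w(\hat L_t)\exp\int_0^t\ell_L\,ds$ is a supermartingale. As $\ell_L\ge0$, for $t\ge T$ we get
$$\tilde{\mathbb E}_L\Big[w(\hat L_t)\exp\int_0^T\ell_L\,ds\Big]\le w(\infty).$$

Next, $\tilde{\mathbb P}_L(\nu((L,\hat L_t])>\varepsilon)\le e^{-\varepsilon t/\kappa}$, and $|\log w(u)-\log w(L)|$ is at most a constant times $\int_L^u(1+s)\,m(ds)$. Hence the bounded variables $w(\hat L_t)$ converge to $w(L)$ in probability. Thus $e^{\alpha R_T(L)}\le w(\infty)/w(L)$, which is the assertion. ∎

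*Proof of Theorem 4.3.* Fix $C\in\mathcal C$, and let $j^*$ be the index of the first bracket of the global strategy that contains $C$. This bracket is never refuted, so only stages $j\le j^*$ occur.

Consider such a stage on its own, started at time $0$. Let $[G,G']$ be its bracket, $S$ its refuting set and $\tau$ the time of the first claim in $S$. The ordering of the brackets and Lemma 3.2(b) give
$$\rho_G\le\rho_{G^{j^*}}\le\rho_C+\kappa\delta^2.\tag{6.4}$$
We claim that for $t\le T$,
$$\mathbb Ee^{-\alpha X_{t\wedge\tau}-\rho_C(t\wedge\tau)}=\tilde{\mathbb E}_C\exp\int_0^{t\wedge\tau}\ell_C(a_s)\,ds\le\Gamma_T:=\max\big\{\kappa\delta^{-2},\,e^{c_6(1+\mathcal I(T))}\big\}.\tag{6.5}$$
The equality is optional stopping. If $m(C\triangle G)\le\delta$, the inequality follows from Lemma 6.2(b) and $\ell_C\ge0$.

Suppose instead that $m(C\triangle G)>\delta$. Then $m(S)\ge\delta/2$ by (4.2), so $\nu(S)\ge(\delta/(2\kappa))^{3/2}$. Under $\tilde{\mathbb P}_C$ the time $\tau$ has intensity $h(a_s)$, where $h(a)=\int_Sk_C(a,y)\nu(dy)\le\kappa$.

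The set $\bar C=(C\cup G)\cap G'$ lies in the bracket and agrees with $C$ outside $S$. Hence
$$\gamma_C(a)-h(a)=\gamma_{\bar C}(a)-\int_Sk_{\bar C}(a,y)\,\nu(dy)\le\gamma_G(a)+\kappa\delta^2-\nu(S)/\kappa .$$
By Lemma 6.2(a), (6.4) and (6.2), every action used in this stage satisfies
$$\ell_C(a)-h(a)\le27\kappa^3\delta^2-\nu(S)/\kappa\le-\delta^2 .$$
So $\ell_C\le(1-\theta)h$ with $\theta=\delta^2/\kappa$. The process
$$\big(\theta^{-1}\mathbf 1_{\{t<\tau\}}+\mathbf 1_{\{t\ge\tau\}}\big)\exp\Big\{(1-\theta)\int_0^{t\wedge\tau}h(a_s)\,ds\Big\}$$
has zero drift under $\tilde{\mathbb P}_C$ and is bounded on $[0,T]$. It starts at $\theta^{-1}$ and dominates $\exp\int_0^{t\wedge\tau}\ell_C\,ds$. This proves (6.5).

Return to the global strategy. Let $\tau_j$ be the end of stage $j$, with $\tau_0=0$, and put $\mathcal E_t=e^{-\alpha X_t-\rho_Ct}$. Each stage uses only new data. By the strong Markov property of $(W,\Psi)$ and (6.5),
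$$\mathbb E[\mathcal E_{\tau_j\wedge T}\mid\mathcal F_{\tau_{j-1}\wedge T}]\le\Gamma_T\,\mathcal E_{\tau_{j-1}\wedge T},\qquad j\le j^*.$$
Since $\tau_{j^*}=\infty$, we conclude that $\alpha R_T(C)\le N(\delta^2)\log\Gamma_T$. ∎

*Proof of Theorem 5.2. Upper bound.* Order the cells so that $p_1\ge p_2\ge\cdots$. Then $n\le1/p_n$. If $\varepsilon\ge\sum_{i>n}m(E_i)$, then $N(\varepsilon)\le2^n$. As the claims are bounded, $m\le c_7F$. Therefore
$$\mathcal I(T)\le\sum_nm(E_n)\log(1+\min\{T,n\})\le c_7(\log2+H_T),\tag{6.6}$$
and Theorem 4.3 applies.

*Lower bound.* Fix a strategy. Let $\Theta$ be uniform on $(0,1)$. Given $\Theta$, put each cell into $C$ independently with probability $\Theta$.

Under $\tilde{\mathbb P}_C$ even the absence of claims carries information about $C$. We remove this effect by adding phantom claims. Choose a constant $\bar k\ge1/\lambda$ with $\bar k\ge1+k_C(a,y)$ for all $C$, all $a$ and all $y$ in the support of $F$. Let $\Psi'$ be an independent Poisson process with intensity $dt\,\nu(dy)$, which the strategy does not use. Put
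$$D'_t=\prod_{(s,y)\in\Psi',\,s\le t}\big(\bar k-k_C(a_s,y)\big)\cdot\exp\Big\{-\int_0^t\!\!\int\big(\bar k-k_C(a_s,y)-1\big)\nu(dy)\,ds\Big\}.$$
Let $\bar{\mathbb P}$ have density $D_tD'_t$ with respect to the joint law of $(\Theta,C,W,\Psi,\Psi')$. Let $\mathcal H_t$ be generated by the insurer's observations, the phantom claims and their labels up to time $t$. We need three facts.

1. The variable $D'_t$ has conditional mean $1$ given $(\Theta,C,W,\Psi)$. So under $\bar{\mathbb P}$ the law of $(W,\Psi)$ given $C$ is still $\tilde{\mathbb P}_C$.

2. Given $(\Theta,C)$, real and phantom claims together have intensity $\bar k\nu$. So they form a Poisson process which is independent of $(\Theta,C)$.

3. The terms $\int k_C\,d\nu$ cancel in $D_tD'_t$, so this density is $\mathcal H_t$-measurable. Hence the conditional law of $(\Theta,C)$ given $\mathcal H_t$ is the same as without the change of measure. It is the prior conditioned on the labels of the visited cells.

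Let $n_t$ be the number of cells visited by real or phantom claims up to time $t$, and let $u_t$ be the $F$-mass of the other cells. The choice of $K$ and Lemma 3.2(a) give $\ell_C(a)\ge(\partial_\zeta\gamma_C(a))^2/(2\kappa)$. By (3.1) and fact 3, the conditional mean of $\partial_\zeta\gamma_C(a_t)$ given $\mathcal H_t$ and $\Theta$ is affine in $\Theta$, with slope at least $\lambda M'(-\alpha K)u_t$. Consequently
$$\bar{\mathbb E}\,\ell_C(a_t)\ge c_8\,\bar{\mathbb E}\big[u_t^2\operatorname{Var}(\Theta\mid\mathcal H_t)\big]=c_8\,\bar{\mathbb E}\frac{u_t^2}{6(n_t+2)}\ge\frac{c_8(\bar{\mathbb E}u_t)^2}{6(\bar{\mathbb E}n_t+2)} .$$
The equality uses fact 2 and the expected posterior variance $1/(6(n+2))$ of a uniform parameter after $n$ Bernoulli trials. The last step is the Cauchy–Schwarz inequality.

Put $\Phi(s)=\sum_i(1-e^{-p_is})$. Then $\bar{\mathbb E}n_t=\Phi(\bar k\lambda t)$ and $\bar{\mathbb E}u_t=\Phi'(\bar k\lambda t)$. By (3.2), Jensen's inequality and fact 1,
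$$\sup_{C\in\mathcal C}R_T(C)\ge c_9\int_0^T\frac{\Phi'(s)^2}{\Phi(s)+2}\,ds .$$

Hardy's inequality [9] states that $4\int_0^Tg'(s)^2ds\ge\int_0^Tg(s)^2s^{-2}ds$ for absolutely continuous $g$ with $g(0)=0$. Apply it to $g=\sqrt{\Phi+2}-\sqrt2$, for which $g^2\ge\Phi/2-1$. Since $\Phi(s)\ge\frac s2\sum_ip_i\mathbf 1\{s\le1/p_i\}$, we get
$$\int_0^T\frac{\Phi'^2}{\Phi+2}\,ds\ge\frac12\int_1^T\frac{\Phi(s)}{s^2}\,ds-1\ge\frac{H_T}4-1 .$$
This is the lower bound, with $A_1=c_9/4$.

Finally, $H_T$ increases to the entropy of the partition. Finite entropy implies (1.2) by (6.6). Condition (1.2) implies bounded regret by Theorem 4.3. Bounded regret implies finite entropy by the lower bound. ∎
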